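# Local Optima Smoothing without New Funnels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local optima smoothing filters the piecewise constant function produced by local searches, in order to recover descent directions. In one variable a gaussian filter turns a single funnel of descending steps into a monotonic or unimodal function. In two or more variables every convolution kernel can split a funnel, and the question is which smoothing should take its place.

We answer this question for smoothing flows $u_t=F(Du,D^2u)$ with $F$ continuous, nondecreasing in the Hessian and zero at the origin. In any dimension, such a flow preserves single funnels if and only if $F$ satisfies one explicit pointwise inequality. In that case the number of funnels of every bounded upper semicontinuous function is nonincreasing in time. The inequality always holds in one variable. In every dimension it holds for a flow which reduces to gaussian smoothing on the line, and for a transform defined by optimal stopping of Brownian motion. Applied to a single-funnel step function, the latter transform has no local minimizer outside the closure of the bottom step, whatever the shape of the steps and the amount of smoothing. The results concern the shape of the exact transforms; no bound on the cost of global optimization is claimed.

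**Keywords:** global optimization, local search, funnel, smoothing transformation, viscosity solution, optimal stopping

## 1 Introduction: funnels and smoothing in several variables

Consider the minimization, over a box of $\mathbb R^n$, of a smooth function $f$ with many local minima, and suppose that a local search $\mathcal{LS}$ is available. Basin-hopping methods [Wales and Doye, 1997, Leary, 2000] work with

$$L(x)=f(\mathcal{LS}(x)),$$

which is constant on each region of attraction. They are designed for problems in which the steps of $L$ form a funnel leading down to the global minimum. A step function offers no descent direction, so [Addis et al., 2003] proposed to filter $L$, as earlier methods had filtered $f$ [Moré and Wu, 1997]. They proved that for $n=1$ a smooth positive log-concave kernel turns a single-funnel step function into a monotonic or unimodal one, a fact related to the theorem of [Ibragimov, 1956]. They suggested that descending paths should lead to similar results for $n>1$, and left the matter open.

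For convolutions and unrestricted descending paths the answer is negative. Let $L$ be $0$ on two large distant balls joined by a thin tube, and $1$ elsewhere. This is a single funnel. For any given kernel, suitable radii make the convolution close to $0$ at the two centers and close to $1$ on a hyperplane between them. Such examples are familiar in computer vision [Lifshitz and Pizer, 1990]. We keep the unrestricted notion of funnel, and ask which ways of smoothing respect it.

We look among the flows $u_t=F(Du,D^2u)$, with $F$ continuous and nondecreasing in the Hessian. This is the form which [Alvarez et al., 1993] derived from natural axioms for a local, order-preserving semigroup of filters. The gaussian transform is the case $u_t=\frac12\Delta u$.

In one variable, Sturm's theory of the number of zeros explains why parabolic equations create no oscillations [Angenent, 1988]. In several variables the positive results known to us concern particular operators. Examples are morphological dilation and erosion [Jackway and Deriche, 1996], curvature motion in the plane [Grayson, 1987], and mean curvature flow, for which [White, 1995] determined restrictions on the possible changes of topology. [Kim, 2013] remarks that an extension of Sturm's theory to several variables should classify the cases in which the number of components of a level set decreases.

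Our main result, Theorem 1, is such a classification for the sublevel sets of a solution. It gives a necessary and sufficient condition on $F$ for single funnels to be preserved, and it shows that the same condition makes the number of funnels nonincreasing. The obvious requirement, that a smooth saddle should not rise, turns out to be insufficient. A mountain pass may lie on a crease where several smooth sheets meet, and the condition must cover these passes as well.

Theorem 2 makes the condition explicit for the main classes of flows. Theorem 3 then exhibits a transform which has, in every dimension, the properties wanted for local optima smoothing. For a single-funnel step function, it has a direction of negative curvature at each point of each higher step, and all its local minimizers lie in the closure of the bottom step. Section 4 shows how to estimate it from local searches.

## 2 Smoothing local searches by a flow

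### 2.1 Theoretical framework

Let $h:\mathbb R^n\to\mathbb R$ be bounded and upper semicontinuous. A *well* of $h$ at level $c$ is a connected component $A$ of the open set $\{h<c\}$, and its *depth* is $c-\inf_A h$. For $d\ge0$, let $N_d(h)$ be the supremum of the number of pairwise disjoint wells of depth greater than $d$, the levels being arbitrary. We call $N_0(h)$ the *number of funnels*. Thus $h$ has a *single funnel* exactly when all its nonempty sublevel sets are connected.

A *step function* is an upper semicontinuous function $L$ with finitely many values. If $f$ has finitely many local minimum values, we put $f(\mathcal{LS}(\cdot))$ in this form by using its largest value outside the box, and the highest adjacent value on the boundaries between regions of attraction. A *step* is a component of the interior of a set $\{L=V\}$. It is a *bottom* if it is also a component of the open set $\{L\le V\}$. Bottoms are disjoint wells and every well contains one, so $N_0(L)$ is the number of bottoms.

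A single funnel therefore means two things. The set of global minimizers is connected, and from any other point a lower one can be reached along a path that never rises above the starting value. For $n=1$ this is the hypothesis of [Addis et al., 2003].

Throughout, $D$ and $D^2$ denote derivatives in $x$, and $X[e]=Xe\cdot e$ for a symmetric matrix $X$. A *smoothing flow* is an equation

$$u_t=F(Du,D^2u), \tag{1}$$

where $F$ is continuous, $F(0,0)=0$, and $F(p,X)\le F(p,Y)$ whenever $X\le Y$.

We use the following standard facts [Giga et al., 1991, Crandall et al., 1992, Alvarez et al., 1993]. For each $g$ in the space $BUC$ of bounded uniformly continuous functions, (1) has a unique bounded uniformly continuous viscosity solution $u(x,t)=T_tg(x)$ with initial value $g$. The comparison principle holds for such sub- and supersolutions, and for continuous ones on bounded cylinders. In particular $T_t$ is an order-preserving semigroup which commutes with the addition of constants.

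If $g$ is smooth and constant outside a compact set, then, uniformly in $x$,

$$T_tg=g+tF(Dg,D^2g)+o(t)\qquad(t\to0). \tag{2}$$

Indeed, if $\psi\in C_c^\infty$ is within $\eta$ of $F(Dg,D^2g)$, then $g+t(\psi\pm2\eta)$ are a supersolution and a subsolution for small $t$.

For a bounded upper semicontinuous $L$ we set

$$T_tL=\inf\{T_tg:\ g\in BUC,\ g\ge L\}. \tag{3}$$

This function is upper semicontinuous in $(x,t)$, and $T_0L=L$. For $F=\frac12\operatorname{tr}X$ it is the gaussian transform of $L$ with variance $\sigma^2=t$.

We say that $F$ satisfies the **pass condition** if the following holds. Let $e$ be a unit vector, let $p_0,\dots,p_k$ ($k\ge0$) be affinely independent vectors orthogonal to $e$, and let $\theta_0,\dots,\theta_k$ be positive weights with sum one and $\sum_i\theta_ip_i=0$. Then, for all symmetric $X_0,\dots,X_k$,

$$\sum_i\theta_iX_i[e]\le0\quad\Longrightarrow\quad\sum_i\theta_iF(p_i,X_i)\le0. \tag{P}$$

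To interpret it, think of a valley whose floor runs in direction $e$ and whose walls are smooth sheets with gradients $p_i$ and Hessians $X_i$. The first sum is the second derivative of the height along the floor. The second is the speed at which the floor rises.

**Theorem 1** *For any $n\ge1$ and any smoothing flow, the following are equivalent.*

*(a) If $L$ is a step function with a single funnel, then $T_tL$ has a single funnel for all $t>0$.*

*(b) For every bounded upper semicontinuous $L$, every $c\in\mathbb R$ and every $d\ge0$, both $N_d(T_tL)$ and the number of components of $\{T_tL<c\}$ are nonincreasing in $t\ge0$.*

*(c) $F$ satisfies the pass condition.*

For $n=1$ only $k=0$ and $p_0=0$ can occur, and (P) follows from the monotonicity of $F$. So on the line every smoothing flow preserves funnels, the gaussian one included.

Clearly (b) implies (a). The next two subsections prove that (a) implies (c) and that (c) implies (b).

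### 2.2 A flow which violates the condition splits a funnel

Suppose that (P) fails for some $e,p_i,\theta_i,X_i$; then $n\ge2$. Put $\bar X=\sum\theta_iX_i$. Subtract a small multiple of $I$ from all the $X_i$, and then add a large multiple of $I-e\otimes e$. By continuity and monotonicity of $F$ we obtain, for some $\beta>0$,

$$\bar X[e]<0,\qquad \bar X\ge0\ \text{ on }\Sigma:=e^\perp,\qquad \sum\theta_iF(p_i,X_i)>4\beta .$$

The $p_i$ span a space of dimension $k$. So $\kappa\mapsto(p_i\cdot\kappa)_i$ maps $\Sigma$ onto the hyperplane $\{a\in\mathbb R^{k+1}:\sum\theta_ia_i=0\}$, and there is $\kappa\in\Sigma$ with

$$p_i\cdot\kappa+X_i[e]=\bar X[e]\qquad\text{for all }i .$$

Let $q_i(x)=p_i\cdot x+\frac12X_i[x]$ and $\gamma(s)=se+\frac12s^2\kappa$. Then $q_i(\gamma(s))=\frac12\bar X[e]s^2+O(s^3)$. Choose $r<1/4$ so small that $q_i(\gamma(s))\le0$ for $|s|\le2r$, and $\sum\theta_iF(Dq_i(x),X_i)\ge4\beta$ for $|x|\le r$. Let $g_i=\chi q_i$, where $\chi\ge0$ is smooth, equals $1$ near $\bar B(0,r)$ and is supported in $B(0,2r)$. Each $g_i$ is nonpositive on $\gamma$ and vanishes on the two balls $B_\pm=B(\gamma(\pm1),1/2)$.

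Let $U_\varepsilon$ be the union of $B_+$, $B_-$ and the open $\varepsilon$-neighborhood of $\gamma([-1,1])$. Fix $H>\max_i\sup|g_i|$, and let $L_\varepsilon$ be $0$ on $U_\varepsilon$ and $H$ elsewhere. This step function has a single funnel. We estimate $T_tL_\varepsilon$ in three places, with error terms $o(t)$ that do not depend on $\varepsilon$.

First, $g_i\le L_\varepsilon+C\varepsilon$, where $C$ is a Lipschitz constant of the $g_i$. For $x\in\Sigma$ with $|x|\le r$, (2) gives

$$T_tL_\varepsilon(x)\ge\sum\theta_iT_tg_i(x)-C\varepsilon\ge\tfrac12\bar X[x]+4\beta t-o(t)-C\varepsilon .$$

Second, for some $\varepsilon_0>0$ the set $U_{\varepsilon_0}$ is at positive distance from $\Sigma\setminus B(0,r)$. Take $g_-\in BUC$ with values in $[0,H]$, equal to $0$ on the first set and to $H$ on the second. For $\varepsilon\le\varepsilon_0$ and small $t$ we get $T_tL_\varepsilon\ge T_tg_-\ge H/2$ on $\Sigma\setminus B(0,r)$.

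Third, take a smooth $g_+\ge0$ which equals $H$ outside $B_+\cup B_-$ and vanishes near $\gamma(\pm1)$. Then $L_\varepsilon\le g_+$, and (2) gives $T_tL_\varepsilon(\gamma(\pm1))\le o(t)$.

Choose first $t$ and then $\varepsilon$ small. Then $T_tL_\varepsilon\ge2\beta t$ on all of $\Sigma$, while $T_tL_\varepsilon<\beta t$ at $\gamma(1)$ and $\gamma(-1)$. These points lie on opposite sides of $\Sigma$, so (a) fails. $\square$

### 2.3 A flow which satisfies the condition creates no funnel

As in [White, 1995], we compare the sublevel sets at two times through the sublevel set in space-time. In the three lemmas below, $g\in BUC$ and $u(x,s)=T_sg(x)$.

The first lemma is the usual minimum principle (compare [Hummel and Moniot, 1989]), and it does not need (P).

**Lemma 1** *Every component of $\{u<c\}\cap(\mathbb R^n\times[0,t])$ meets $\{s=0\}$.*

**Proof** Suppose that a component $\mathcal O$ does not. It contains a point with $s<t$. Fix $\eta>0$ so small that $u+\eta/(t-s)<c$ at that point. For all small $\varepsilon>0$, the function

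$$u+\frac{\eta}{t-s}+\varepsilon\sqrt{1+|x|^2}$$

attains a minimum smaller than $c$ on $\overline{\mathcal O}$. The minimum point lies in $\mathcal O$ and has $0<s<t$. The supersolution inequality there gives $-\eta/t^2\ge F(p,X)$ with $|p|,\|X\|\le\varepsilon$. This is impossible for small $\varepsilon$. $\square$

The difficulty is to show that a well cannot split, since $u$ need not be differentiable at a pass. Mollifying $u$ would average $F$ over families of gradients to which (P) does not apply. We use instead the double regularization of [Lasry and Lions, 1986], whose second stage is a concave envelope and so involves only affinely independent points. The passage from an envelope to its contact points follows the idea of [Alvarez et al., 1997].

"Twice differentiable" will mean having a second order Taylor expansion in $(x,s)$. We use two facts about semiconvex functions [Crandall et al., 1992, Appendix]. By Alexandrov's theorem they are twice differentiable almost everywhere. By Jensen's lemma, every neighborhood of a strict local maximizer contains a set of positive measure of points which are local maximizers after adding a linear function of arbitrarily small prescribed maximal slope.

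**Lemma 2** *Assume (P), and let $s_0,\beta>0$. There are a Lipschitz function $w$ on $\mathbb R^n\times(s_0,\infty)$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that:*

*(i) $u\le w\le u+\beta$;*

*(ii) $w$ is semiconvex in $(x,s)$, and $Dw$ exists, is continuous, and is Lipschitz in $x$ uniformly in $s$;*

*(iii) wherever $w$ is twice differentiable and $D^2w$ is not positive definite, $w_s\le\omega(|Dw|)$.*

**Proof** For small $\delta>0$ let

$$v(x,s)=\sup_{y,\ \tau\ge0}\Big\{u(y,\tau)-\frac{|x-y|^2+(s-\tau)^2}{2\delta}\Big\},$$

$$w(x,s)=\sup\ \sum_i\theta_i\Big(v(x+h_i,s)-\frac{|h_i|^2}{2\delta}\Big). \tag{4}$$

The second supremum is over finite families with $\theta_i>0$, $\sum\theta_i=1$ and $\sum\theta_ih_i=0$.

Both functions are at least $u$, and they converge uniformly to $u$ as $\delta\to0$. Fix $\delta$ so that (i) holds and so that, for $s>s_0$, the first supremum is attained only with $\tau>0$. Both functions are Lipschitz, with a constant $\Lambda$, and semiconvex in $(x,s)$ with constant $1/\delta$. Moreover $w(\cdot,s)-|\cdot|^2/2\delta$ is the concave envelope of $v(\cdot,s)-|\cdot|^2/2\delta$. So $w$ is also semiconcave in $x$ with constant $1/\delta$, and (ii) follows. Define

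$$\omega(r)=\sup\big\{|F(p,Y)-F(p',Y)|:\ |p|\le\Lambda,\ |p-p'|\le r,\ \|Y\|\le1/\delta\big\}.$$

*An inequality for $v$.* At every point $(x,s)$ where $v$ is twice differentiable, there is a matrix $Y$ with

$$v_s\le F(Dv,Y),\qquad Y\le D^2v,\qquad\|Y\|\le1/\delta. \tag{5}$$

To see this, let $(y,\tau)$ attain the supremum, so that $Dv=(y-x)/\delta$. Let $\Pi$ be the projection on the eigenspaces of $D^2v$ with eigenvalues at most $1/\delta$. For small $h$ and $\ell$,

$$u(y+h,\tau+\ell)\le v(x+\Pi h,s+\ell)+\frac{|y-x+(I-\Pi)h|^2+(s-\tau)^2}{2\delta},$$

with equality at $(h,\ell)=(0,0)$. At that point the right side has $\ell$-derivative $v_s$, gradient $Dv$ in $h$, and Hessian $Y=\Pi D^2v\,\Pi+(I-\Pi)/\delta$ in $h$. The subsolution property of $u$ gives (5).

*The contact simplex.* Let $(x,s)$ be as in (iii), and put $q=Dw(x,s)$ and $A=D^2w(x,s)$. The function $v(\cdot,s)-|\cdot|^2/2\delta$ is continuous and tends to $-\infty$ quadratically. By Carathéodory's theorem, the supremum in (4) is attained by affinely independent $h_0,\dots,h_k$.

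The tangent plane of the concave envelope at $x$ touches $v(\cdot,s)-|\cdot|^2/2\delta$ from above at each $x+h_i$. Since $v$ is semiconvex, $v(\cdot,s)$ is differentiable at these points, and

$$Dv(x+h_i,s)=q+p_i,\qquad\text{where }p_i=h_i/\delta .$$

The envelope is affine on the simplex with vertices $x+h_i$, and $x$ is in the relative interior of this simplex. Hence $A[h]=|h|^2/\delta$ on the span of the $h_i$. As $A\le I/\delta$, this span lies in the eigenspace of $A$ with eigenvalue $1/\delta$. By assumption $A$ has a unit eigenvector $e$ with $A[e]\le0$, and this $e$ is therefore orthogonal to all the $p_i$.

*Second derivatives at the vertices.* Keep $\theta_i$ and $h_i$ fixed, and let $\Psi(x',s')$ be the sum in (4) evaluated at $(x',s')$. Then $\Psi\le w$, with equality at $(x,s)$. Let $Q$ be the second order Taylor polynomial of $w$ at $(x,s)$. For $\rho>0$, the semiconvex function

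$$\Psi-Q-\rho\big(|x'-x|^2+(s'-s)^2\big)$$

has a strict local maximum at $(x,s)$. The theorems of Jensen and Alexandrov give points $(x_j,s_j)\to(x,s)$ such that $v$ is twice differentiable at every $(x_j+h_i,s_j)$, and

$$\Psi_s(x_j,s_j)\to w_s(x,s),\qquad D^2\Psi(x_j,s_j)\le A+2\rho I .$$

By semiconvexity and differentiability at the vertices, $Dv(x_j+h_i,s_j)\to q+p_i$. Apply (5) at the points $(x_j+h_i,s_j)$. The matrices which it provides are bounded, so along subsequences we may let $j\to\infty$ and then $\rho\to0$. We obtain $Y_i$ with $\|Y_i\|\le1/\delta$, $\sum\theta_iY_i\le A$ and

$$w_s(x,s)\le\sum\theta_iF(q+p_i,Y_i)\le\sum\theta_iF(p_i,Y_i)+\omega(|q|).$$

The $p_i$ are affinely independent and orthogonal to $e$. Also $\sum\theta_ip_i=0$ and $\sum\theta_iY_i[e]\le A[e]\le0$. By (P) the last sum is nonpositive, which proves (iii). $\square$

**Lemma 3** *Assume (P). If $(a,t)$ and $(b,t)$ are joined by a path in $\{u<c\}\cap(\mathbb R^n\times[0,t])$, then $a$ and $b$ are joined by a path in $\{u(\cdot,t)<c\}$.*

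**Proof** Let $t>0$. By continuity, we may assume that the given path $\Gamma$ uses only times $s\ge s_1>0$, and that $u\le c-3\beta$ on it for some $\beta>0$. Take $w$ from Lemma 2 with $s_0=s_1/2$. Put $\eta=\beta/t$ and, for $s_1\le s\le t$,

$$W(x,s)=w(x,s)+\varepsilon|x-z|^2+\eta(t-s).$$

Then $W\ge u$, and $\{W\le c\}$ is compact. At a point of this set where $DW=0$,

$$|Dw|=2\varepsilon|x-z|\le2\sqrt{\varepsilon(c+\|g\|_\infty)} .$$

Fix $\varepsilon>0$ so small that $\omega$ of the right side is at most $\eta$, and that $W<c$ on $\Gamma$ for all $|z|\le1$. By Lemma 2(iii), at points of twice differentiability in $\{W\le c\}$,

$$DW=0\ \text{ and }\ W_s>0\quad\Longrightarrow\quad D^2W>0. \tag{6}$$

*Choice of $z$.* Let $\mathcal N$ be a Borel null set outside which $w$ is twice differentiable. The equation $DW(x,s)=0$ means that $z=G_s(x)$, where $G_s(x)=x+Dw(x,s)/2\varepsilon$. Each $G_s$ is Lipschitz, so it maps null sets to null sets. The set $\{(G_s(x),s):(x,s)\in\mathcal N\}$ is a continuous image of a Borel set, hence measurable, and by Fubini's theorem it is null. We can therefore fix $|z|\le1$ such that almost every $s$ is *good*, meaning that $W$ is twice differentiable at every $(x,s)$ with $DW(x,s)=0$.

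*The pass level.* For $s\in[s_1,t]$ let $m(s)$ be the infimum of $\max W$ over all paths from $(a,t)$ to $(b,t)$ in $\mathbb R^n\times[s,t]$. Then $m(s_1)<c$, and $m$ is nondecreasing. It is also Lipschitz, as one sees by raising the time coordinate of a path.

We shall show that $m$ has right derivative zero at each good $s<t$ with $m(s)<c$. It follows that $m$ is constant. Hence $m(t)<c$, which proves the lemma because $u\le W$.

Fix such an $s$ and a number $\xi>0$. Write $m=m(s)$ and let $K=\{x:W(x,s)=m\}$, a compact set. For each $x\in K$ we construct a neighborhood $N$ of $(x,s)$, the product of a ball and an interval, of one of two kinds. We use the fact that, near a point where a semiconvex function is differentiable, its difference quotients in time are close to its time derivative at that point.

*First kind.* Suppose that $DW(x,s)\ne0$, or that $DW(x,s)=0$ and $W_s(x,s)\le0$. Then there are $N$ and $M\ge0$ such that all difference quotients in time of $W$ within $N$ are at most

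$$\xi+M\inf_N|DW|^2 . \tag{7}$$

In the first case this holds because $DW$ is continuous and $W$ is Lipschitz in time. In the second case it holds with $M=0$, by the fact just recalled.

*Second kind.* Otherwise (6) shows that $x$ is a strict local minimizer of $W(\cdot,s)$. Moreover $W$ increases in time at a positive rate near $(x,s)$. So there are a ball $B$ around $x$ and numbers $\mu>0$ and $0<h_0<t-s$ such that

$$W\ge m+\mu\quad\text{on }\big(\partial B\times[s,s+h_0]\big)\cup\big(\bar B\times\{s+h_0\}\big).$$

A path in $\mathbb R^n\times[s,t]$ which starts at time $t$ and has $\max W<m+\mu$ cannot enter $N=B\times(s-h_0,s+h_0)$.

Cover $K\times\{s\}$ by finitely many of these neighborhoods, and take the largest of their $M$ and the smallest of their $\mu$. For small $h>0$, take a path admissible for $m(s)$ with $\max W\le m+h^2$. It avoids the neighborhoods of the second kind. Replace each of its points $(x,s')$ having $s'<s+h$ by

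$$(x',s+h),\qquad x'=x-\tau M\,DW(x,s'),\qquad\tau=s+h-s' .$$

The result is a continuous path, admissible for $m(s+h)$. Each point has moved by $O(h)$, so its value has changed by at most $Ch$, with $C$ independent of $h$ and of the path.

A moved point with $W(x,s')\le m-Ch$ thus ends with value at most $m$. Any other moved point has $W(x,s)=m+O(h)$, so by compactness its distance from $K\times\{s\}$ tends to zero with $h$, uniformly. For small $h$, the points $(x,s')$, $(x',s')$ and $(x',s+h)$ then lie in a single neighborhood of the cover, necessarily of the first kind. Since $DW$ is Lipschitz in $x$, (7) gives

$$\begin{aligned}W(x',s+h)&\le W(x,s')-\tau M|DW(x,s')|^2+O(h^2)+\tau\big(\xi+M|DW(x,s')|^2\big)\\&\le m+\xi h+O(h^2).\end{aligned}$$

Hence $m(s+h)\le m(s)+\xi h+O(h^2)$. As $\xi$ is arbitrary, the right derivative is zero. $\square$

**Proof that (c) implies (b)** Let $U(x,s)=T_sL(x)$ and $0\le t_1<t_2$. By (3), $\{U<c\}$ is the union of the open sets $\{T_sg<c\}$ over $g\ge L$. This family is directed, since the minimum of two such $g$ is another. Any path in $\{U<c\}$ therefore lies in one member. So Lemmas 1 and 3, applied on $[t_1,t_2]$, hold for $U$ as well.

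Let $A_1,\dots,A_l$ be disjoint wells of $U(\cdot,t_2)$, at levels $c_j$ and of depth greater than $d$. Pick $x_j\in A_j$ with $U(x_j,t_2)<c_j-d$. By Lemma 1, $(x_j,t_2)$ is joined within $\{U<c_j-d\}$ to a point $(y_j,t_1)$. Let $A_j'$ be the well of $U(\cdot,t_1)$ at level $c_j$ which contains $y_j$. Its depth is greater than $d$.

Suppose that $A_i'$ meets $A_j'$, with $i\ne j$ and $c_i\le c_j$. Then $A_i'\subset A_j'$, so $(x_i,t_2)$ and $(x_j,t_2)$ are joined within $\{U<c_j\}$. Lemma 3 gives $x_i\in A_j$, a contradiction. So the $A_j'$ are disjoint, and $N_d(T_{t_2}L)\le N_d(T_{t_1}L)$. The case $d=0$ with all $c_j$ equal to $c$ gives the statement on components. This completes the proof of Theorem 1. $\square$

### 2.4 The flows which satisfy the condition

For the most common classes of flows, (P) becomes an upper bound on $F$. We call $F$ *isotropic* if $F(Rp,RXR^T)=F(p,X)$ for all orthogonal $R$.

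**Theorem 2** *Consider a smoothing flow with $n\ge2$.*

*1. If $F$ does not depend on $p$, then (P) holds if and only if for each unit vector $e$ there is $a(e)\ge0$ with $F(X)\le a(e)X[e]$ for all $X$.*

*2. If $F$ is isotropic and $n\ge3$, then (P) holds if and only if there is $a\ge0$ such that, for all $p$ and $X$,*
$$F(p,X)\le a\min\{X[e]:\ |e|=1,\ e\perp p\}.$$

*3. If $F$ is isotropic and $n=2$, then (P) holds if and only if there is an odd nondecreasing $\Phi:\mathbb R\to\mathbb R$ with $F(p,X)\le|p|\,\Phi(X[e]/|p|)$ for all $X$, all $p\ne0$ and all unit $e\perp p$.*

**Proof** In cases 1 and 2 the stated bounds give (P) by averaging. Conversely, assume (P). Fix $e$, and take pairs $(p,X)$ and $(p',X')$ with $p,p'$ nonzero and orthogonal to $e$, and with $X[e]>0>X'[e]$. Let $\theta,\theta'>0$ have sum one and satisfy $\theta X[e]+\theta'X'[e]=0$. We claim that

$$\theta F(p,X)+\theta'F(p',X')\le0,\quad\text{that is,}\quad\frac{F(p,X)}{X[e]}\le\frac{F(p',X')}{X'[e]}. \tag{8}$$

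In case 1 we may replace $p$ and $p'$ by nonzero vectors with $\theta p+\theta'p'=0$, and apply (P) with $k=1$.

In case 2 we may transform either pair by an orthogonal map fixing $e$. If $\theta|p|=\theta'|p'|$, make the gradients opposite. If $\theta|p|>\theta'|p'|$, use two copies of $(p,X)$, each with weight $\theta/2$. Place their gradients symmetrically about $-p'$, at the angle $\alpha$ given by $\theta|p|\cos\alpha=\theta'|p'|$. This is possible because $\dim e^\perp\ge2$. The three gradients are affinely independent and have weighted mean zero, so (P) gives (8). The remaining case is symmetric.

Choose $a$ between the supremum of the left quotients in (8) and the infimum of the right ones. By continuity, $F(p,X)\le aX[e]$ for all $p\perp e$ and all $X$. Also $a\ge F(0,I)\ge0$. In case 2, isotropy makes the same $a$ work for every $e$.

In case 3, a family with $k=1$ has opposite gradient directions and $\theta_0|p_0|=\theta_1|p_1|$. So (P) for $k=1$ says that

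$$\frac{X_0[e]}{|p_0|}+\frac{X_1[e]}{|p_1|}\le0\quad\Longrightarrow\quad\frac{F(p_0,X_0)}{|p_0|}+\frac{F(p_1,X_1)}{|p_1|}\le0 .$$

This follows from the stated bound, and (P) for $k=0$ follows from that bound by letting $p\to0$. Conversely, let $\psi(r)$ be the supremum of $F(p,X)/|p|$ over $0\ne p\perp e$ and $X[e]\le r|p|$. It is nondecreasing. By isotropy and the implication above, $\psi(r)+\psi(-r)\le0$, so $\psi$ is finite. Take $\Phi(r)=\frac12(\psi(r)-\psi(-r))\ge\psi(r)$. $\square$

The bounds in cases 2 and 3 are equations of curvature motion. The first moves level sets by their smallest principal curvature, an operator used in [Ambrosio and Soner, 1996]. The second covers the affine invariant flow of [Alvarez et al., 1993]. Some other examples follow.

- For $n\ge2$, no flow $F=\operatorname{tr}(AX)+H(p)$ with $0\ne A\ge0$ satisfies (P), already for $k=0$. This excludes gaussian smoothing with any covariance, whether it is applied to $L$ or to $e^{-L}$.
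- The flow $F=\frac12\lambda_{\min}(X)$, studied for other purposes in [Blanc et al., 2019], satisfies (P). For $n=1$ it is the gaussian transform. It thus extends the gaussian case of Theorem 1 of [Addis et al., 2003] to every dimension, with unimodality understood as connectedness of all sublevel sets.
- The flow $F=\max\{\lambda_{\min}(X),0\}$ never raises a smooth saddle. Yet for $n\ge2$ it splits funnels: take $p_1=-p_0\neq0$, $X_0=I$ and $X_1=-I$.
- Every flow with $F\le0$ satisfies (P).

## 3 A smoothing based upon stopping

Theorem 1 does not exclude flat regions in the smoothed function, and for optimization we also need descent directions. We obtain them by a small change to the gaussian transform. If $Z$ is a standard Brownian motion in $\mathbb R^n$, that transform is $\mathbb E\,L(x+Z_t)$. We allow the motion to be stopped early:

$$\langle L\rangle^*_t(x)=\inf_{\tau\le t}\ \mathbb E\,L(x+Z_\tau), \tag{9}$$

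where $\tau$ ranges over stopping times. Clearly $\inf L\le\langle L\rangle_t^*\le L$, and $\langle L\rangle_t^*$ is nonincreasing in $t$.

This is the transform $T_tL$ for

$$F(p,X)=\min\{0,\tfrac12\operatorname{tr}X\}, \tag{10}$$

a flow of the unidirectional type considered in [Akagi and Kimura, 2019]. Indeed, for $g\in BUC$ it is standard that $u=\langle g\rangle^*_t$ is a bounded uniformly continuous viscosity solution of $\max\{u_t-\frac12\Delta u,\,u-g\}=0$ [Pham, 1998]. Since $u$ is nonincreasing in $t$, it is a subsolution for (10). At a point where $u=g$, a test function touching from below has nonnegative time derivative, so $u$ is also a supersolution. For upper semicontinuous $L$, exchange the infima in (3) and (9). As (10) satisfies (P), Theorem 1 applies, and for step functions we can say more.

**Theorem 3** *Let $L$ be a step function on $\mathbb R^n$, let $t>0$ and let $u=\langle L\rangle_t^*$.*

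*1. On each step which is not a bottom, $u$ is infinitely differentiable, $u<L$ and $\Delta u<0$.*

*2. If $x$ is a local minimizer of $u$, then every neighborhood of $x$ meets a bottom on which $L$ has the value $u(x)$.*

*3. If $L$ has a single funnel, with bottom $S^\star$, then $u$ has a single funnel and every local minimizer of $u$ is global. The set of minimizers contains $S^\star$ and is contained in its closure.*

*4. Suppose that each $x_0$ is the vertex of a truncated open cone on which $L$ equals $\liminf_{y\to x_0}L(y)$, as happens for a finite polyhedral partition. Then $u$ is continuous on $\mathbb R^n$.*

**Proof** Write $U(x,s)=\langle L\rangle_s^*(x)$.

1\. Let $S$ be a step with value $V$ which is not a bottom, and let $x\in S$. The component $O$ of $\{L\le V\}$ which contains $S$ has a nonempty open subset where $L<V$. Choose a connected open $O'$, with compact closure in $O$, which contains $x$ and meets that subset. Stop the motion when it leaves $O'$, or at time $t$. The value paid never exceeds $V$, and with positive probability it is smaller. So $u(x)<V$.

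Next let $B$ be a ball with closure in $S$. In (3) it suffices to use functions $g$ equal to $V$ on $\bar B$. For such a $g$, let $h$ solve $h_s=\frac12\Delta h$ in $B\times(0,\infty)$ with the initial and lateral values of $T_sg$. The initial value is the constant $V$, and the lateral values are nonincreasing in time. Comparison with time translates shows that $h_s\le0$. So $h$ also solves the equation with $F$ as in (10), and $h=T_sg$ by comparison.

Thus $U$ is locally the infimum of a bounded, directed family of solutions of the heat equation. It therefore solves that equation in $S\times(0,\infty)$, and $U_s\le0$. If $U_s(x,t)=0$ for some $x\in S$, the strong maximum principle gives $U_s=0$ on $S\times(0,t]$. Then $u(x)=\lim_{s\to0}U(x,s)=V$, which we have excluded. Hence $\Delta u=2U_s<0$ on $S$.

2\. Let $c=u(x)$, and let $B$ be any ball centered at $x$ such that $u\ge c$ on $\bar B$. By monotonicity in time, $U\ge c$ on $\bar B\times[0,t]$. In particular $c'=\min_BL\ge c$.

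Suppose that $c'>c$. Let $\varphi$ be the first Dirichlet eigenfunction of $B$, with $\frac12\Delta\varphi=-\lambda\varphi$ and $\max\varphi=\varphi(x)=1$. The function $c+(c'-c)e^{-\lambda s}\varphi$ solves the equation with $F$ as in (10). On the parabolic boundary of $B\times(0,t]$ it lies below $T_sg$, for every $g\ge L$. By comparison $u(x)\ge c+(c'-c)e^{-\lambda t}>c$, a contradiction.

So $c'=c$, and $B\cap\{L\le c\}$ is a nonempty open set on which $c\le u\le L=c$. This set meets a step with value $c$. By part 1 that step is a bottom.

3\. Here $S^\star=\{L=\min L\}$, and $u=\min L$ on this set. The claims follow from part 2 and Theorem 1.

4\. Since $u$ is upper semicontinuous, we need only prove lower semicontinuity at $x_0$. Let $c$ be the value of $L$ on the cone, and let $\varepsilon>0$. Brownian motion started at $x_0$ enters the cone immediately. So some open set, with compact closure $K$ inside the cone, is hit before time $t/2$ with probability greater than $1-\varepsilon$. The same holds for all starting points in a small ball $B$ around $x_0$, and we may assume that $L\ge c$ on $B$.

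Couple by reflection two motions started at $x$ and at $x_0$. If $x$ is close to $x_0$, then with probability greater than $1-\varepsilon$ they meet before time $t/2$ and before either leaves $B$. Given a stopping time $\tau$ for the first motion, stop the second as follows. If they have met by time $\tau$, stop at $\tau$. Otherwise stop at the first visit to $K$ after $\tau$, or at time $t$. Outside an event of probability at most $2\varepsilon$, the second pays no more than the first. Hence $u(x_0)\le u(x)+2\varepsilon(\max L-\min L)$. $\square$

Part 3 corresponds to the results of [Addis et al., 2003] on the existence and the location of the minimum. Their location result needs a small variance, while here $t$ is arbitrary. By part 1, at each point of a higher step either the gradient of $u$ is nonzero or there is a direction of negative curvature.

## 4 An approximation scheme based on sampling

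The transform (9) has the form of the price of an American option, so it can be estimated by the random tree method of [Broadie and Glasserman, 1997]. We record the short argument which adapts that method to step functions.

Fix positive integers $m$ and $K$, and put

$$u_0=L,\qquad u_{j+1}(x)=\min\{L(x),\ \mathbb E\,u_j(x+Z_{t/m})\}.$$

Define an estimate $\hat u_j(x)$ by the same recursion, replacing the expectation by the mean of $K$ independent estimates at $K$ independent gaussian points. One value of $\hat u_m$ costs $1+K+\dots+K^m$ local searches.

**Theorem 4** *For every step function $L$ and every $x$, $u_m(x)\to\langle L\rangle^*_t(x)$ as $m\to\infty$, and*

$$\mathbb E\,|\hat u_m(x)-u_m(x)|\le\frac{m(\max L-\min L)}{2\sqrt K}.$$

**Proof** By backward induction, $u_m(x)$ is the infimum in (9) over stopping times which are multiples of $t/m$. So $u_m\ge\langle L\rangle_t^*$. Given any $\tau\le t$, round it up to a multiple $\tau_m$ of $t/m$. Upper semicontinuity and Fatou's lemma give $\limsup_m\mathbb E\,L(x+Z_{\tau_m})\le\mathbb E\,L(x+Z_\tau)$, which proves convergence.

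Taking the minimum with $L(x)$ does not increase errors, and a mean of $K$ independent values of $u_j$ has standard deviation at most $(\max L-\min L)/(2\sqrt K)$. Each level of the recursion therefore adds at most this amount to the mean absolute error. $\square$

The sampling error does not depend on $n$. The value of $m$ needed for a given accuracy does depend on the shape of the steps, and the exact preservation of funnels belongs to the limit only.

## 5 Conclusions

The one-dimensional theory of local optima smoothing extends to every dimension, with no restriction on the descending paths, provided that convolution is replaced by a suitable nonlinear flow. Among the flows (1), the suitable ones are exactly those which satisfy the pass condition. They preserve single funnels, and they never increase the number of funnels deeper than any given threshold. The stopped transform also removes the plateaus of all steps other than bottoms, and it keeps the minimizers of a single funnel on the closure of its bottom step.

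These results do not by themselves give a fast algorithm. The slopes in Theorem 3 can be very small far from a lower step or behind a narrow neck, and the cost of the scheme of Section 4 is exponential in $m$. The classification also leaves out nonlocal nonlinear filters, and flows which are discontinuous where the gradient vanishes. A natural next question is which conditions on the width of the descending paths give useful lower bounds on the slopes of the stopped transform.
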